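# Almost optimal standard networks for recursive relational Bayesian networks with noisy-or and mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive relational Bayesian network (RRBN) specifies probability distributions over finite domains of varying size. For a fixed RRBN whose only combination functions are noisy-or and mean, Jaeger showed that the distribution over an $n$-element domain is a marginal of a standard Bayesian network with bounded in-degree and $O(n^{k+q})$ nodes. Here $k$ is the maximal arity of a probabilistic relation and $q$ is the quantifier depth. We show that $n^{w+o(1)}$ nodes suffice, where the width $w\le k+q$ counts only the variables that are in use simultaneously. The representation remains exact, and for every $w$ the exponent is optimal in the worst case. Our probability tables may contain exponentially small and irrational entries. If nonzero entries must be at least inverse polynomial in $n$, we show that the exponent $k+q$ cannot be improved in general. The main tool is a signed randomized rounding that is unbiased for all polynomials of degree $d$ and needs only $d^{o(1)}$ nodes. The results concern the number of nodes, not the running time of inference.

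**Keywords:** relational Bayesian networks, knowledge based model construction, combination functions, exact sampling

## 1. Introduction

### 1.1. From quantifier depth to width

Queries to a relational probabilistic model are commonly answered by constructing a standard Bayesian network for the domain at hand. How large does this network have to be?

Suppose that the news of an alarm at Holmes' house is passed from neighbor to neighbor, and that people worry when it reaches them. In the language of recursive relational Bayesian networks (RRBNs) [7], a model with $q$ rounds is given by $F_{\mathtt{alarm}}\equiv 0.01$ and

$$G_0(v)\equiv\mathtt{alarm}(v),\qquad G_{j+1}(v)\equiv \textit{n-o}\{\!|\,0.4\,G_j(u)\mid u;\ \mathit{neighbor}(u,v)\,|\!\},\qquad F_{\mathtt{worried}}\equiv G_q. \tag{1}$$

Jaeger's construction [7, section 4] replaces each occurrence of a subformula by an auxiliary Boolean variable. In (1) it creates a variable for each walk of length $q$, and there can be $\Theta(n^{q+1})$ such walks among $n$ people.

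Yet there are only $(q+1)n$ numbers $G_j(a)$, and $O(n^2)$ arithmetic operations compute all of them. Two obvious ways of exploiting this fail. If all occurrences of $G_j(a)$ share one Boolean variable, they become correlated, and the distribution changes. If the network instead computes the numbers $G_j(a)$ in binary, their length can grow by a factor of about $n$ in each round, and ordinary rounding again changes the distribution.

We show that $n^{2+o(1)}$ nodes nevertheless represent (1) exactly, for every fixed $q$. The exponent 2 is the number of variables in use at one time, which we call the *width*.

### 1.2. Earlier approaches

#### 1.2.1. Decomposition and compilation

Theorem 4.12 of [7] gives $O(n^{k+q})$ nodes for RRBNs with noisy-or and mean, maximal arity $k$ and quantifier depth $q$. Chavira, Darwiche and Jaeger [2] compile ground networks further into arithmetic circuits for inference. Mauá and Cozman [10] classify the complexity of inference according to the combination functions and their nesting. To our knowledge, no exact construction with an exponent independent of $q$ has been given for this class.

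#### 1.2.2. Sharing of subformulas

Subformulas with values in $\{0,1\}$ can be shared freely. This underlies the evaluation of bounded-variable queries [15], and it applies to the logical network specifications of Cozman and Mauá [3]. Likelihood graphs [8] evaluate real-valued probability formulas numerically, and our circuits in section 3 are a variant of them. Their nodes hold real numbers, however, so they are not standard Bayesian networks.

#### 1.2.3. Exact random generation

Feldman et al. [4] study exact generation in bounded time, including the use of coins with irrational bias. In work on Bernoulli factories [9], approximate samplers are made exact by adding a randomized correction; a recent instance is [11]. The guarantees there concern expected cost. In a Bayesian network, a rarely used correction counts with its full size.

### 1.3. Results

Our main result, theorem 5.2, is that a fixed RRBN of width $w$ with noisy-or and mean has exact standard networks with

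$$n^w\cdot 2^{O(\sqrt{\log n\,\log\log n})}$$

nodes, each with at most two parents. This improves the exponent of [7] whenever $w<k+q$. For other multilinear combination functions, subject to a lower bound on their nonzero parameters, we obtain the exponent $2w$.

Two lower bounds complement this. Some RRBNs of width $w$ need $\Omega(n^w/\log n)$ nodes, whatever real table entries are used (theorem 6.1). Moreover, very small table entries are necessary for any general improvement of the exponent $k+q$ (theorem 6.2). Our tables also contain irrational entries, and we do not know whether these are necessary.

Sections 2 and 3 turn an RRBN into a monotone arithmetic circuit. Section 4 develops the rounding method, section 5 uses it to construct the network, and section 6 proves the lower bounds.

## 2. Recursive relational Bayesian networks

We recall the framework of [7]. Let $R$ and $S$ be finite sets of probabilistic and predefined relation symbols. An *$S$-constraint* is a quantifier-free formula over $S$ and equality. A *combination function* assigns a number in $[0,1]$ to each finite multiset of numbers in $[0,1]$. Our main examples are

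$$\textit{n-o}\{\!|p_1,\dots,p_m|\!\}=1-\prod_j(1-p_j),\qquad \mathit{mean}\{\!|p_1,\dots,p_m|\!\}=\frac1m\sum_jp_j .$$

Both have value 0 on the empty multiset.

**Definition 2.1** [7]. *Probability formulas* are built from constants in $[0,1]$ and indicators $\mathtt r(\boldsymbol v)$, $\mathtt r\in R$, by forming convex combinations $F_1F_2+(1-F_1)F_3$ and expressions

$$\mathit{comb}\{\!|F_1,\dots,F_l\mid \boldsymbol u;\ c(\boldsymbol v,\boldsymbol u)|\!\}, \tag{2}$$

where $c$ is an $S$-constraint. Expression (2) binds $\boldsymbol u$. An *RRBN* $\Phi$ contains one formula $F_{\mathtt r}(\boldsymbol v)$ for each $\mathtt r\in R$.

Let $\mathcal D$ be a finite $S$-structure. Given values for its free variables and truth values for the ground $R$-atoms, a formula evaluates to a number in $[0,1]$. In (2), *comb* is applied to the values of $F_1,\dots,F_l$ at all tuples $\boldsymbol u$ satisfying the constraint.

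The parents of an atom $\mathtt r(\boldsymbol a)$ are the atoms reached in the evaluation of $F_{\mathtt r}(\boldsymbol a)$. If the parent relation is acyclic, the distribution $P^\Phi_{\mathcal D}$ is defined by taking $F_{\mathtt r}(\boldsymbol a)$ as the probability that $\mathtt r(\boldsymbol a)$ is true given its parents.

We write $k$ for the maximal arity in $R$. The *quantifier depth* $q$ is the largest total number of variables bound along a chain of nested expressions (2).

**Definition 2.2.** The width of an expression (2) is $|\boldsymbol u|$ plus its number of free variables. The *width* $w$ of $\Phi$ is the maximum of $k$ and the widths of all such subformulas.

Clearly $w\le k+q$, and no subformula has more than $w$ free variables. In (1), $k=1$ and $w=2$ for all $q\ge1$.

**Definition 2.3.** A *standard network* is a Bayesian network with Boolean nodes, at most three parents per node, and real table entries. It *represents* a distribution $P$ if the variables of $P$ are among its nodes and have joint marginal distribution $P$.

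In particular, such a network gives the same answer as $P$ to every conditional query. Constants in bounds involving $n$ may depend on $\Phi$; all other implied constants are absolute. We write $\log$ for $\log_2$, and put $0^0=1$.

## 3. Representations by monotone circuits

A *monotone circuit* has leaves labelled with literals $x_i$, $1-x_i$ or constants in $[0,1]$. Its inner nodes add or multiply two earlier nodes. Let $v_g(x)$ be the value of node $g$ at $x\in\{0,1\}^N$.

The *weight* of a leaf $g$ is $t_g=1$. A node with arguments $g',g''$ has weight $t_{g'}+t_{g''}+1$ if it is a product, and $\max(t_{g'},t_{g''})+1$ if it is a sum.

**Definition 3.1.** Let $N\le M\le T$. An *$(M,T)$-circuit* for a distribution $P$ on $\{0,1\}^N$ is a monotone circuit with the following properties.

(i) For each $i$ there are nodes $o(i,0)$ and $o(i,1)$ whose values sum to 1, and below which only literals of $x_1,\dots,x_{i-1}$ occur. They satisfy $P(x)=\prod_i v_{o(i,x_i)}(x)$.

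(ii) There are at most $M$ nodes, all weights are at most $T$, and all nonzero constants are at least $2^{-T}$.

A combination function is *multilinear* if it is affine in each argument [7, definition 4.4]. Let $\pi(m,t)$ be its value on $t$ ones and $m-t$ zeros. We call it *moderate* if, for some constant $C$, each nonzero number $\pi(m,t)$ or $1-\pi(m,t)$ is at least $2^{-(m+2)^C}$.

**Lemma 3.2.** Let $\Phi$ have width $w$, let $\mathcal D$ have $n\ge2$ elements, and let $P^\Phi_{\mathcal D}$ be defined. If $\Phi$ uses only noisy-or and mean, then $P^\Phi_{\mathcal D}$ has an $(O(n^w),n^{O(1)})$-circuit. If it uses only moderate multilinear functions, then $P^\Phi_{\mathcal D}$ has an $(O(n^{2w}),n^{O(1)})$-circuit.

*Proof.* List the atoms in a topological order. For each subformula $F$ and each assignment to its free variables, we create nodes $F^+$ and $F^-$ with values $F$ and $1-F$. For constants and indicators these are leaves. For a convex combination use $F^\pm=F_1^+F_2^\pm+F_1^-F_3^\pm$.

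Consider an instance of (2) with arguments $G_1,\dots,G_m$. If $m=0$, it is a constant. Otherwise, for mean use $F^\pm=\frac1m\sum_jG_j^\pm$. For noisy-or put $F^\pm=H_m^\pm$, where

$$H_0^+=0,\quad H_0^-=1,\qquad H_j^+=G_j^++G_j^-H_{j-1}^+,\quad H_j^-=G_j^-H_{j-1}^- .$$

Both constructions take $O(m)$ nodes. As $m=O(n^{|\boldsymbol u|})$, the total is $O(n^w)$.

For a multilinear function put $E_{0,0}=1$ and $E_{j,t}=G_j^-E_{j-1,t}+G_j^+E_{j-1,t-1}$, where $E_{j,t}=0$ unless $0\le t\le j$. Then

$$F^+=\sum_t\pi(m,t)E_{m,t},\qquad F^-=\sum_t(1-\pi(m,t))E_{m,t},$$

because both sides are multilinear and agree on Boolean arguments. This takes $O(m^2)$ nodes per instance, and $O(n^{2w})$ in total.

In each case the new weights are at most $O(m)$ times the largest weight of an argument. The nesting depth is fixed, so all weights are polynomial in $n$. All nonzero constants are at least $2^{-n^{O(1)}}$. □

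## 4. Rounding without bias

Throughout this section $L$ is an integer exceeding a sufficiently large absolute constant, and

$$b=20L,\qquad \delta=2^{-5L},\qquad \gamma=1-\delta,\qquad \Lambda=2^{2L},\qquad B=2^{\lceil\sqrt{L\log L}\,\rceil}.$$

Thus $B$ grows faster than every power of $L$, while $B=2^{o(L)}$.

### 4.1. Coin circuits

A *coin circuit* consists of input bits, independent coins with fixed real biases, and Boolean gates with at most two arguments. Its size is its number of nodes. A coin circuit without inputs is a standard network. Exact arithmetic on dyadic numbers with $\ell$ bits takes $\ell^{O(1)}$ gates.

**Definition 4.1.** Let $f$ map a set of bit strings into $[-1,1]$. A coin circuit *realizes* $f$ if, on each input $x$ from this set, it outputs a value in $\{-1,0,1\}$ with mean $f(x)$.

We use three elementary rules.

(R1) A constant in $[-1,1]$ is realized with $O(1)$ nodes. An already computed $\ell$-bit number in $[-1,1]$ is converted into an output with that conditional mean by $O(\ell)$ more nodes: compare its modulus with a uniform $\ell$-bit number, and attach its sign.

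(R2) A product of realized functions is realized by multiplying independent outputs.

(R3) If $f_1,f_2$ are realized and $|a_1|+|a_2|\le1$, a random choice realizes $a_1f_1+a_2f_2$. An average over some input bits is realized by replacing them with fair coins.

In (R2) and (R3) the sizes add, up to $O(1)$ further nodes.

**Definition 4.2.** A *surrogate of order $d$* for $c\in[-1,1]$ is a coin circuit without inputs that outputs $\sigma\in\{-1,0,1\}$ and $Z\in2^{-b}\mathbb Z$, such that always $|Z-c|\le\delta$, and

$$E[\sigma f(Z)]=\gamma f(c) \tag{3}$$

for every complex polynomial $f$ of degree at most $d$. Let $K(d)$ be the least size within which every $c\in[-1,1]$ has such a surrogate.

Ordinary stochastic rounding [5] gives $K(1)=O(L)$: choose one of the two adjacent grid points with mean $c$, and let $\sigma$ be an independent coin of bias $\gamma$. For higher orders we use signs, as in quasiprobability sampling [12]. Tabulating the required interpolation weights would take at least $d$ nodes. Our aim is to do with far fewer.

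### 4.2. Rounded programs

Let $\mathbb D_t$ be the set of complex numbers with real and imaginary parts in $2^{-tb}\mathbb Z$. For $t\ge2$, cutting the binary expansion of $y\in\mathbb D_t$ into blocks gives

$$y=y_0+\sum_{s=1}^{t-1}y_s2^{-sb},$$

where all $y_s$ lie in $\mathbb D_1$, and $|y_s|\le2$ for $s\ge1$. With independent surrogates $Z_s$ for the constants $2^{-sb}$, put

$$[y]=y_0+\sum_{s=1}^{t-1}y_sZ_s .$$

Then $[y]\in\mathbb D_2$ and $|[y]-y|\le2t\delta$. Real numbers stay real, and $[0]=0$. Treating the radix as a variable to be interpolated is an idea familiar from Toom's multiplication method [14].

A *program* is a sequence of assignments $z_g:=G_g(z_{<g};\boldsymbol c_g)$. Here $G_g$ is a polynomial with dyadic coefficients that is multilinear in a tuple $\boldsymbol c_g$ of complex constants of modulus at most 1. The coefficients may depend on the input of the surrounding circuit, but the constants may not.

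The *rounded run of order $d$* computes

$$\hat z_g=[\,G_g(\hat z_{<g};\hat{\boldsymbol c}_g)\,].$$

The tuple $\hat{\boldsymbol c}_g$ is obtained by using one surrogate for each real constant, and two for the parts of each nonreal one. All surrogates, including those in $[\cdot]$, are fresh and have order $d$. The number of blocks in each rounding is fixed in advance. Let $\nu$ be the total number of surrogates, and $\sigma$ the product of their signs.

Given a polynomial $f$ in the program variables, let $f_g(z_{\le g})$ result from $f$ by substituting all assignments after step $g$, with their true constants.

**Lemma 4.3.** If each $f_g$ has degree at most $d$ in $z_g$, then $E[\sigma f(\hat z)]=\gamma^\nu f(z)$.

*Proof.* Condition on the steps before $g$ and on the surrogates for $\boldsymbol c_g$, and let $y=G_g(\hat z_{<g};\hat{\boldsymbol c}_g)$. The expression $f_g(\hat z_{<g},[y])$ has degree at most $d$ in each $Z_s$. Applying (3) to these surrogates in turn replaces $[y]$ by $y$.

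Since $G_g$ is multilinear in its constants, the result has degree at most $d$ in each surrogate for $\boldsymbol c_g$. Applying (3) to these gives $f_{g-1}(\hat z_{<g})$. Each application contributes a factor $\gamma$. The claim follows by doing this for all steps, from the last to the first. □

### 4.3. Powers

The next lemma realizes powers with exponent up to $Q$ using surrogates of order only $\lceil Q/B\rceil$. It treats the repeated squares of a constant as separate variables, a standard device in algebraic complexity (see, e.g., [1]).

**Lemma 4.4.** Fix $\zeta\in\mathbb C$ with $|\zeta|\le1$, and positive integers $H,Q\le\Lambda$. Consider inputs $\alpha,\beta\in2^{-3L}\mathbb Z$ with $|\alpha|+|\beta|\le1$, and integers $0\le l,l'\le H$ and $0\le m\le Q$. The function

$$\tfrac14\operatorname{Re}\bigl(\zeta^{l'}(\alpha+\beta\zeta^l)^m\bigr)$$

is realized with size $B^{O(1)}+O(L)\,K(\lceil Q/B\rceil)$.

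*Proof.* Put $a=\alpha+\beta\zeta^l$, and write $m=Bm'+m''$ with $0\le m''<B$. By the binomial theorem, each of the numbers

$$z_0=\zeta^{l'}a^{m''},\qquad z_1=a^B$$

is a linear combination of at most $B+1$ powers $\zeta^e$ with $e\le(B+1)H$. The coefficients lie in $2^{-3LB}\mathbb Z\cap[-1,1]$. Expanding them in binary, we obtain a sum of at most $(B+1)(3LB+1)\le2^L$ terms $\pm2^{-p}\zeta^e$ with $0\le p\le3LB$. A Boolean circuit of size $B^{O(1)}$ computes the signs and exponents of these terms.

Now write $p$ and $e$ in binary. Up to sign, each term becomes a product of distinct entries of the list

$$\zeta^{2^i}\quad(2^i\le(B+1)H),\qquad\qquad 2^{-2^i}\quad(2^i\le3LB). \tag{4}$$

This list has at most $4L$ entries. Thus $z_0$ and $z_1$ are given by assignments that are multilinear in the constants (4).

Complete the program by $z_{g+1}:=z_g^2$ for $1\le g<2L$. If $m'=\sum_{g=1}^{2L}\epsilon_g2^{g-1}$ in binary, then

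$$f(z):=z_0\prod_{g=1}^{2L}z_g^{\epsilon_g}=\zeta^{l'}a^m .$$

The degree of $f_g$ in $z_g$ is 1 for $g=0$, and $\lfloor m'/2^{g-1}\rfloor\le Q/B$ otherwise. Lemma 4.3 therefore applies with order $\lceil Q/B\rceil$. The first two steps use $O(L)$ surrogates each, and every later step uses three. Hence $\nu=O(L)$ and $\gamma^\nu\ge1/2$.

It remains to bound the computed numbers. Replacing the constants changes each term by at most $(1+2\delta)^{4L}-1\le16L\delta$. Including the rounding error, this gives $|\hat z_0|,|\hat z_1|\le1+\Lambda\delta$. From $|\hat z_{g+1}|\le|\hat z_g|^2+8\delta$ we obtain inductively

$$|\hat z_g|\le\exp\bigl((2^g-1)\Lambda\delta\bigr)\qquad(g\ge1).$$

Consequently $|f(\hat z)|\le\exp(2\Lambda^2\delta)\le2$. All numbers in the run, and $f(\hat z)$ itself, have $L^{O(1)}$ bits, so the deterministic part of the circuit has size $B^{O(1)}$.

Finally, apply (R1) to $\frac12\sigma\operatorname{Re}f(\hat z)$, and use (R2) to multiply by the constant $1/(2\gamma^\nu)\le1$. □

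### 4.4. Interpolation weights

We now construct surrogates from powers, which closes a recursion. The following identity is a form of the classical relation between Nörlund polynomials of positive and negative order (cf. [6]). We include a proof.

**Lemma 4.5.** For $m\ge1$,

$$m!\prod_{i=1}^m(x-i)=\sum_{h=0}^m\sum_{i=0}^h\sum_{g=0}^{m-h}(-1)^{i+m-h-g}\binom{2m+1}{m-h}\binom mh\binom hi\binom{m-h}g\,g^{m-h}(x+i)^{m+h}. \tag{5}$$

*Proof.* Let $A(a)$ be $m!$ times the coefficient of $z^m$ in $e^{xz}((e^z-1)/z)^a$. This is a polynomial in $a$ of degree at most $m$. For integers $h\ge0$,

$$A(h)=\frac{m!}{(m+h)!}\sum_{i=0}^h(-1)^{h-i}\binom hi(x+i)^{m+h}.$$

The substitution $y=e^z-1$ gives

$$A(-m-1)=m!\operatorname*{Res}_{z=0}\frac{e^{xz}}{(e^z-1)^{m+1}}=m!\operatorname*{Res}_{y=0}\frac{(1+y)^{x-1}}{y^{m+1}}=\prod_{i=1}^m(x-i).$$

Lagrange interpolation at $0,\dots,m$ gives

$$A(-m-1)=\sum_{h=0}^m(-1)^h\binom{2m+1}{m-h}\binom{m+h}hA(h).$$

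Combine these formulas and multiply by $m!$. Then use $m!/h!=\binom mh(m-h)!$, together with $s!=\sum_g(-1)^{s-g}\binom sg g^s$ for $s=m-h$. □

**Lemma 4.6.** For $2\le d\le2^L$,

$$K(d)\le B^{O(1)}+O(L)\,K(\lceil30dL/B\rceil). \tag{6}$$

*Proof.* Put $Q=30dL<\Lambda$. Call a function *cheap* if it is realized within a bound of the form (6). We apply (R1)–(R3) only a constant number of times, which preserves cheapness.

Given $c$, round it down to $\tilde c\in2^{-b}\mathbb Z$, and put

$$\tau=2^{7L}(c-\tilde c)\in[0,2^{-13L}),\qquad c_j=\tilde c+2^{-7L}j\quad(|j|\le d).$$

The points $c_j$ lie in $2^{-b}\mathbb Z$ and within $\delta$ of $c$. Lagrange weights sum to 1, so for $\deg f\le d$ we have

$$f(c)=f(c_0)+\sum_{0<|j|\le d}\mu_j\bigl(f(c_j)-f(c_0)\bigr). \tag{7}$$

To describe the weights, let $\Pi(t)=\prod_{i=-d}^d(t-i)$. Then $\mu_j=C\kappa_j\Pi_j$, where

$$C=\frac{4^d}{(2d)!}\le2,\qquad \kappa_j=(-1)^{d-j}4^{-d}\binom{2d}{d+j},\qquad \Pi_j=\frac{\Pi(\tau)}{\tau-j}.$$

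We first show that $2^{8L}\mu_j$ is a cheap function of $j$, for $0<|j|\le d$.

*Step 1: powers and binomial coefficients.* Call a number $\alpha+4\beta\tau$ *admissible* if $\alpha,\beta$ are as in lemma 4.4. That lemma, with $\zeta=4\tau$ and $H=1$, shows that $a^r/4$ is cheap for admissible $a$ and $0\le r\le Q$.

Let $\omega=\exp(2\pi\sqrt{-1}/\Lambda)$. For $0\le s\le r\le Q$,

$$2^{-r}\binom rs=\frac1\Lambda\sum_{l=0}^{\Lambda-1}\operatorname{Re}\left(\omega^{-ls}\Bigl(\frac{1+\omega^l}2\Bigr)^r\right).$$

Apply lemma 4.4 with $\zeta=\omega$, $H=\Lambda$ and $l'=-ls\bmod\Lambda$. By (R3), $2^{-r}\binom rs/4$ is cheap. In particular, so is $\kappa_j/4$.

*Step 2: a very small multiple of $\Pi_j$.* With $m=2d+1$ and $x=t+d+1$, the left side of (5) is $m!\,\Pi(t)$. Since $\Pi(j)=0$, we have $\Pi_j=(\Pi(\tau)-\Pi(j))/(\tau-j)$. We therefore obtain $m!\,\Pi_j$ from the right side of (5) by replacing $(x+i)^{m+h}$ with

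$$\sum_{r=0}^{m+h-1}(\tau+d+1+i)^r\,(j+d+1+i)^{m+h-1-r}.$$

Up to sign, each term of the resulting fourfold sum is a product of four binomial coefficients and three powers. The upper indices of the binomial coefficients sum to $4m+1$, and the exponents sum to $2m-1$. All of them are at most $Q$, and each base becomes admissible after division by $\Lambda$.

Multiply the seven corresponding functions from step 1, and attach the sign. Average over $(h,i,g,r)\in\{0,\dots,\Lambda-1\}^4$, with output 0 outside the range of summation. This shows that

$$4^{-7}\,2^{-4m-1}\,\Lambda^{-2m-3}\,m!\,\Pi_j$$

is cheap. Since $15+4m+2L(2m+3)\le20dL$, the function $2^{-20dL}\Pi_j$ is cheap as well.

*Step 3: removing the small factor.* Let $y$ be a multiple of $2^{-L-2}$ nearest to $1/j$. Then $|y|\le1$ and $|1-jy|\le1/8$. Put

$$\rho=1-(j-\tau)y=(1-jy)+y\tau .$$

Both $\rho$ and $2\rho$ are admissible. Multiplying the identity $1-\rho^Q=(j-\tau)y\sum_{r<Q}\rho^r$ by $\Pi_j$ gives

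$$\Pi_j=-\Pi(\tau)\,y\sum_{r<Q}\rho^r+\rho^Q\,\Pi_j .$$

In the first term, $\Pi(\tau)$ is a constant independent of $j$. In the second, $\rho^Q$ is small enough to supply the factor needed in step 2. Precisely, the functions

$$U_j=\frac{\kappa_j}4\cdot y\cdot\frac1\Lambda\sum_{r<Q}\frac{\rho^r}4,\qquad V_j=\frac{\kappa_j}4\cdot\frac{(2\rho)^Q}4\cdot2^{-20dL}\Pi_j$$

are cheap, and $\mu_j=a_1U_j+a_2V_j$ with

$$a_1=-16\Lambda C\,\Pi(\tau),\qquad a_2=16C\,2^{-10dL}.$$

From $|\Pi(\tau)|\le\tau(d!)^2$ we get

$$C|\Pi(\tau)|\le\tau\,4^d\Big/\binom{2d}d\le(2d+1)\tau\le\Lambda\tau .$$

Thus $|a_1|\le2^{4-9L}$ and $|a_2|\le2^{5-10L}$. By (R3), $2^{8L}\mu_j$ is cheap.

*Step 4: the surrogate.* With probability $\gamma$, output $(\sigma,Z)=(1,c_0)$. Otherwise choose $j$ uniformly among the $2^{L+2}$ integers in $[-2^{L+1},2^{L+1})$. If $j=0$ or $|j|>d$, output $(0,c_0)$. In the remaining case generate $\sigma'\in\{-1,0,1\}$ with mean $\gamma2^{6L+3}\mu_j$, which is cheap by step 3. Use a fair coin to output either $(\sigma',c_j)$ or $(-\sigma',c_0)$.

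Since $\delta\cdot2^{-L-2}\cdot\frac12\cdot2^{6L+3}=1$, the expectation $E[\sigma f(Z)]$ is $\gamma$ times the right side of (7). □

**Theorem 4.7.** $K(2^L)=2^{O(\sqrt{L\log L})}$.

*Proof.* As $60L\le\sqrt B$, we have $\lceil30dL/B\rceil\le\max(1,d/\sqrt B)$. Starting at $2^L$, recursion (6) therefore reaches order 1 after at most

$$\lceil2L/\log B\rceil=O\bigl(\sqrt{L/\log L}\bigr)$$

levels. Hence $K(2^L)\le B^{O(1)}L^{O(\sqrt{L/\log L})}$. □

## 5. Network construction

A rounded run yields only signed expectations. The next theorem converts them into an exact joint distribution, without conditioning on auxiliary nodes.

**Theorem 5.1.** A distribution $P$ with an $(M,T)$-circuit, $T\ge4$, is represented by a standard network with at most two parents per node and

$$M\cdot2^{O(\sqrt{\log T\,\log\log T})}$$

nodes.

*Proof.* Choose $L=O(\log T)$ sufficiently large, with $T^2\le2^{L-2}$. By induction, every nonzero value satisfies $2^{-Tt_g}\le v_g\le2^{t_g}$. Hence $|\log v_g|\le2^{L-2}$.

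*Step 1: approximation.* Evaluate the circuit deterministically in floating point arithmetic, with mantissas of $6L$ bits and exponents of $O(L)$ bits. This takes $ML^{O(1)}$ gates. There is no subtraction, so the computed value $\tilde v_g$ vanishes exactly when $v_g$ does. Otherwise, induction gives $|\ln(\tilde v_g/v_g)|\le t_g\delta$.

For a nonzero value choose the integer $e_g$ such that

$$\tilde z_g:=2^{e_g}\tilde v_g\in[3/8,3/4),\qquad\text{and put}\qquad z_g:=2^{e_g}v_g .$$

Then $\tilde z_g\in2^{-b}\mathbb Z$, $z_g\in[1/4,1]$ and $|z_g-\tilde z_g|\le2T\delta$. For a zero value put $e_g=z_g=\tilde z_g=0$.

For each $i$ let $s_i\in\{0,1\}$ minimize $\tilde v_{o(i,s_i)}$, with ties resolved in favor of 0, and write $g(i)=o(i,s_i)$. Since $\tilde v_{g(i)}<3/4$, we have $0\le e_{g(i)}<2^L$. Define

$$\eta_i=4\bigl(z_{g(i)}-\tilde z_{g(i)}\bigr).$$

Then $|\eta_i|<1$. All these quantities with index $i$ depend only on $x_1,\dots,x_{i-1}$.

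*Step 2: a decoder.* Let $u=(u_1,\dots,u_N)$ consist of independent blocks. Block $u_i$ contains a uniform number $U_i\in2^{-b}\mathbb Z\cap[0,1)$ and independent coins of biases $2^{-2^s}$, $0\le s<L$.

From $u$ and a vector $\xi\in\{-1,1\}^N$, the decoder computes $x_1,\dots,x_N$ in order. It sets $x_i=s_i$ if all of the following hold, and $x_i=1-s_i$ otherwise:

- $\tilde v_{g(i)}\ne0$;
- the coins selected by the binary digits of $e_{g(i)}$ all show 1;
- $U_i<\tilde z_{g(i)}+\xi_i/4$.

By definition 3.1(i), the decoder can be interleaved with a single floating point evaluation, so it has size $ML^{O(1)}$.

Suppose that, given $u$, the vector $\xi$ has distribution

$$2^{-N}\prod_{i=1}^N(1+\xi_i\eta_i), \tag{8}$$

where $\eta_i$ is evaluated at the decoded values. Given $(u_{<i},\xi_{<i})$, the variables $u_i$ and $\xi_i$ are then independent, and $\xi_i$ has mean $\eta_i$. Thus $x_i=s_i$ has conditional probability

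$$2^{-e_{g(i)}}\bigl(\tilde z_{g(i)}+\eta_i/4\bigr)=v_{g(i)}.$$

This also holds when $v_{g(i)}=0$. Hence the decoded vector has distribution $P$, and it suffices to generate (8).

*Step 3: a correction term.* For $1\le I\le N$ put

$$\theta_I=\eta_I\prod_{i<I}(1+\xi_i\eta_i).$$

We claim that $2^L\theta_I$, as a function of $(x,\xi,I)$, is realized with size $ML^{O(1)}+O(LM)K(2^L)$.

The numbers $z_g$ are computed by the following program, whose coefficients are supplied by step 1.

- If $v_g=0$, assign 0.
- At a nonzero literal assign $1/2$. At a nonzero constant leaf assign the constant $2^{e_g}v_g$, which does not depend on $x$.
- At a nonzero product assign $2^{e_g-e_{g'}-e_{g''}}z_{g'}z_{g''}$. The coefficient lies in $[1/4,16]$.
- At a nonzero sum, add the terms $2^{e_g-e_{g'}}z_{g'}$ for its nonzero arguments $g'$. Each factor $2^{e_g-e_{g'}}$ is at most $z_g/z_{g'}\le4$, and equals $4\cdot2^{-p}$ with $0\le p<2^L$. Express $2^{-p}$ as a product of distinct constants $2^{-2^s}$, $s<L$.

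Take the rounded run of order $2^L$. It uses $\nu=O(LM)$ surrogates, so $\gamma^\nu\ge1-\nu\delta\ge1/2$. Zero values remain zero. For the other values we have, always,

$$|\ln(\hat z_g/z_g)|\le t_g\varepsilon,\qquad\text{with a suitable }\varepsilon=O(L\delta). \tag{9}$$

Indeed, assume (9) for the earlier steps. Their results are then at most 2. With the true constants, the assignment for $g$ would give a value within a factor $\exp((t_g-1)\varepsilon)$ of $z_g$, and hence at least $1/5$. Replacing the constants and rounding changes this value by $O(L\delta)$, with an absolute implied constant. This proves (9). It also shows that each step needs only $L^{O(1)}$ gates besides its surrogates.

Regard $\theta_I$ as a polynomial in the program variables, keeping $\xi$ and the $\tilde z_g$ fixed. After substitution of the steps following $g$, any $z_h$ has degree at most $t_h$ in $z_g$, by induction on $h$. So $\theta_I$ has degree at most $NT\le2^L$ in $z_g$. Write $\hat\eta_i$ and $\hat\theta_I$ for the values at $\hat z$. Lemma 4.3 gives

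$$E[\sigma\hat\theta_I]=\gamma^\nu\theta_I .$$

By (9), $|\hat\eta_i|=O(TL\delta)\le2^{-2L}$, and therefore $|\hat\theta_I|\le2^{1-2L}$.

The number $\hat\theta_I$ is a product of at most $N$ numbers with $O(L)$ bits. Two $\ell$-bit integers can be multiplied with $O(\ell\log\ell\log\log\ell)$ gates [13], so a balanced product tree computes $\hat\theta_I$ exactly with $NL^{O(1)}$ gates. Apply (R1) to $2^{L+1}\sigma\hat\theta_I$, and multiply by $1/(2\gamma^\nu)$ using (R2). This proves the claim.

*Step 4: resampling one coordinate.* Draw $u$, a uniform $\xi\in\{-1,1\}^N$ and a uniform $I\in\{1,\dots,2^L\}$, independently. Decode $x$ from $(u,\xi)$.

If $I>N$, put $\xi'=\xi$. Otherwise obtain $\xi'$ by replacing $\xi_I$ with the output of the circuit of step 3, where an output 0 is replaced by a fair sign. The new coordinate has conditional mean $2^L\theta_I$. For fixed $u$ and $I$, this mean depends only on $\xi_{<I}$, which is unchanged. Thus, for $a\in\{-1,1\}^N$,

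$$\Pr(\xi'=a\mid u)=2^{-N}\Bigl(1+\sum_{I=1}^Na_I\eta_I\prod_{i<I}(1+a_i\eta_i)\Bigr)=2^{-N}\prod_{i=1}^N(1+a_i\eta_i).$$

Here the $\eta_i$ refer to the decoding of $(u,a)$, and the last equality is a telescoping sum. This is distribution (8).

A second copy of the decoder, applied to $(u,\xi')$, therefore has output distribution $P$. The whole construction is a coin circuit without inputs, and theorem 4.7 gives the stated size. □

**Theorem 5.2.** Let $\Phi$ be a fixed RRBN of width $w$ whose only combination functions are noisy-or and mean. Let $\mathcal D$ be a structure with $n\ge4$ elements for which $P^\Phi_{\mathcal D}$ is defined. Then $P^\Phi_{\mathcal D}$ is represented by a standard network with at most two parents per node and

$$n^w\cdot2^{O(\sqrt{\log n\,\log\log n})}$$

nodes. If the constants of $\Phi$ are rational, the network can be computed in time polynomial in $n$, with its table entries given as real elements of a cyclotomic field. The exponent of this time bound depends on $\Phi$.

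*Proof.* The size bound follows from lemma 3.2 and theorem 5.1.

For rational $\Phi$, all constants of the construction lie in $\mathbb Q(\omega)$, which has degree $\Lambda/2=n^{O(1)}$. Write its elements in the basis $1,\omega,\dots,\omega^{\Lambda/2-1}$ over a common denominator. Say that an element has *length* at most $\lambda$ if both the denominator and the sum of the moduli of the numerators are at most $2^\lambda$. Since $\omega^{\Lambda/2}=-1$, lengths are subadditive under multiplication.

The constants of the program in theorem 5.1 have length $2^{O(L)}$. A surrogate for a constant of length $\lambda$ calls for three kinds of surrogates at the next level:

- for real and imaginary parts of powers of $\omega$, of length $O(1)$;
- for powers of 2, of length at most $2^L$;
- for numbers $(4\tau)^{2^i}$ with $2^i\le B$, of length at most $B(\lambda+O(L))$.

There are at most $\lceil2L/\log B\rceil$ levels, so all lengths remain $2^{O(L)}=n^{O(1)}$. The same holds for the coin biases derived from these constants, since $\Pi$ has degree at most $2^{L+1}+1$.

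Taking the field norm shows that a nonzero element of length at most $\lambda$ has modulus at least $2^{-\lambda\Lambda}$. The required signs and roundings can therefore be determined by numerical approximation in polynomial time. All remaining parts of the construction are explicit Boolean circuits. □

The second part of lemma 3.2 gives an extension to further combination functions.

**Corollary 5.3.** Let $\Phi$ be a fixed RRBN of width $w$ whose combination functions are multilinear and moderate. Every defined distribution $P^\Phi_{\mathcal D}$ over an $n$-element domain is represented by a standard network with at most $n^{2w+o(1)}$ nodes.

## 6. Lower bounds

We first show that the exponent in theorem 5.2 is optimal as a function of the width.

**Theorem 6.1.** For every $w\ge1$ there is an RRBN $\Phi$ of width $w$, with unary probabilistic relations and noisy-or as its only combination function, that has the following property. For all large $n$ there is an $n$-element structure $\mathcal D$ such that every standard network representing $P^\Phi_{\mathcal D}$ has $\Omega(n^w/\log n)$ nodes.

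*Proof.* With a predefined $w$-ary relation *edge*, let

$$F_{\mathtt r}(v)\equiv\tfrac12,\qquad F_{\mathtt s}(v)\equiv\textit{n-o}\{\!|\,\mathtt r(u_1)\cdots\mathtt r(u_w)\mid u_1,\dots,u_w;\ \mathit{edge}(u_1,\dots,u_w)\,|\!\}.$$

Let $\mathcal D$ range over the $w$-uniform hypergraphs on a fixed $n$-element set. For a $w$-element subset $A$, consider the state in which $\mathtt r$ holds exactly on $A$ and $\mathtt s$ holds everywhere. It has positive probability if and only if $A$ is an edge. Thus we obtain $2^{\binom nw}$ distributions with different supports.

The support represented by a network is determined by its graph, together with the information whether each table entry is 0, 1 or strictly between them. Number the nodes so that the atoms come first, and pad with isolated nodes. Networks with at most $m$ nodes then represent at most $(3^8(m+1)^3)^m$ supports. To cover all hypergraphs we need $m\log m=\Omega(n^w)$. □

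The nonzero table entries in the construction of [7] are at least $n^{-O(1)}$. The next theorem shows that, under this restriction, the bound $O(n^{k+q})$ is optimal up to a logarithmic factor, even for small width.

**Theorem 6.2.** For all $k,q\ge1$ there is an RRBN with maximal arity $k$, quantifier depth $q$ and width $\max(k,2)$, using only noisy-or, that has the following property. If a standard network represents its distribution on $n\ge2$ elements, and all nonzero table entries are at least $2^{-\ell}$ with $\ell\ge1$, then it has at least $n^k(n-1)^q/\ell$ nodes.

*Proof.* Let $S=\emptyset$ and

$$G_0\equiv\tfrac12,\qquad G_{j+1}(v)\equiv1-\textit{n-o}\{\!|\,1-G_j(u)\mid u;\ u\ne v\,|\!\},\qquad F_{\mathtt r}(v_1,\dots,v_k)\equiv G_q(v_1).$$

Then $G_j=2^{-(n-1)^j}$, so all atoms are true with probability $2^{-n^k(n-1)^q}$. In a network with $m$ nodes and entries as stated, every event of positive probability has probability at least $2^{-\ell m}$. □

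## 7. Conclusion

For fixed RRBNs with noisy-or and mean, the worst-case number of nodes in an exact standard network is governed by the width. It is $n^{w+o(1)}$ when arbitrary real table entries are allowed. The quantifier depth returns to the exponent when nonzero entries must be at least inverse polynomial.

The construction is asymptotic. Its constants are large, its table entries have long descriptions, and it gives no bound on treewidth, so it does not by itself speed up inference. Two questions remain open: whether rational table entries suffice for rational RRBNs, and whether the factor $n^{o(1)}$ can be made polylogarithmic. For the first, it would be enough to avoid the roots of unity in step 1 of lemma 4.6, which is the only place where irrational numbers are introduced.
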